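\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{asp}{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tgd}{T_{\mathrm{GD}}}
\newcommand{\Tsp}{T_{\mathrm{span}}}

\title{A Sharp Cubic Limit on the Speed-Up from\\ Knowledge Transfer in the Kernel Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A student network often trains faster when its hidden units are tied to those of a teacher. Panahi et al.\ modeled this by a wide two-layer student that starts from the teacher's units and is penalized for leaving them, and bounded the rate at which it approaches its limit. We determine, up to absolute constants, how many iterations such a teacher can save at a given training error. If the student reaches relative error $\eps$ in $t$ iterations with the teacher, then it reaches $2\eps$ alone in $O(S)$ iterations, where
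\[
S=\min\{t^2+\tau^3,\ \tau/\eps^2\},\qquad \tau=t/\ln(1/\eps).
\]
We construct data sets on which a ReLU student with Gaussian weights needs $\Omega(S)$ iterations without the teacher, whatever its step size. With momentum or conjugate gradients the answer is $\Theta(\sqrt S)$. Thus the largest possible speed-up is cubic, and a teacher can outperform all of these accelerated methods by a polynomial factor. We also show that a teacher who leaves after two iterations can give an exponential speed-up, and that a teacher who stays gives none on average over isotropic residuals.
\end{abstract}

\section{Introduction}
Knowledge transfer uses a trained model to assist the training of another one. The student may receive privileged information \cite{vapnik}, the teacher's outputs \cite{hinton}, or the teacher's hidden features \cite{romero}. One commonly reported benefit is that it needs fewer iterations.

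Several explanations of this benefit have been made rigorous. Phuong and Lampert \cite{phuong} studied the distillation of linear classifiers, and Ji and Zhu \cite{ji} gave risk bounds for wide networks. Safaryan et al.\ \cite{safaryan} showed that distillation partially reduces the variance of stochastic gradients. Xie et al.\ \cite{xie} proved a related efficiency gain for generalized linear models, and compared iteration counts with and without a teacher in rank-one matrix approximation. For sparse parities, a teacher can reduce the sample complexity by revealing the support \cite{panigrahi,gupta}. These results exhibit gains in particular settings. They do not determine the largest gain that a transfer method can give.

The work closest to ours is that of Panahi, Rahbar, Bhattacharyya, Dubhashi and Haghir Chehreghani \cite{panahi}. They add to the square loss a penalty of weight $\lambda$ that ties each student neuron to a teacher neuron, and they study training in the kernel regime \cite{jacot,du}. Their Theorem 3 bounds the poles of the dynamics from below by a multiple of $\lambda$, and they conclude that the teacher saves iterations. The poles, however, govern convergence to a limit whose error itself depends on $\lambda$. This leaves open whether the teacher saves iterations at a \emph{given error}, and how many. To our knowledge, neither a separation nor a limit of this kind was known for their model.

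{\bf Contributions}: We answer both questions.\\
i) Theorem~\ref{thm:upper} shows that whatever the student achieves in $t$ iterations with the teacher, it achieves alone in $O(t^3)$ iterations, up to a factor two in the error. The bound is independent of the data, the width and all condition numbers.\\
ii) Theorem~\ref{thm:lower} gives examples that match the precise form of this bound, logarithms included, for ReLU networks with Gaussian weights. Both theorems also cover accelerated training without the teacher, where the exponent is $3/2$.\\
iii) Theorem~\ref{thm:avg} shows that for an isotropic initial residual the teacher never lowers the expected squared error.\\
iv) Theorem~\ref{thm:schedule} shows that the cubic limit is due to keeping $\lambda$ fixed. Switching the teacher off can give an exponential speed-up. A benefit from stopping distillation early has been observed empirically for some models \cite{blakeney}.

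We use some classical tools: Chebyshev polynomials for upper and lower bounds on Krylov methods \cite{nemirovsky,engl}, an eigenvalue form of Jensen's inequality \cite{bourin}, and the stability of ReLU activation patterns at large width \cite{du}. We prove the forms that we need.

\section{Problem Formulation}\label{sec:form}
Following \cite{panahi}, the student is
\[
f(x)=\sum_{k=1}^m\frac{a_k}{\sqrt m}\,\sigma(w_k^Tx),
\]
with fixed outer weights, normalized so that $\sum_ka_k^2=m$. The rows of $X$ are the $n$ inputs and $y\in\R^n$ holds the labels. Write $f\in\R^n$ for the outputs and $f_k=\sigma(Xw_k)$ for the values of unit $k$. Given the teacher's hints $\phi_k\in\R^n$, the student runs gradient descent (GD) with step size $\mu$ on
\begin{equation}\label{eq:loss}
\frac12\|y-f\|^2+\frac\lambda2\sum_k\|\phi_k-f_k\|^2 .
\end{equation}

In the kernel regime each unit is linearized at its initial weight. Put $D_k=\mathrm{diag}(\sigma'(Xw_k(0)))$ and
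\[
J=\sqrt{\mu/m}\,[\,a_1D_1X\ \cdots\ a_mD_mX\,],\qquad L=\sqrt\mu\,\mathrm{diag}(D_1X,\dots,D_mX),
\]
\[
H=JJ^T,\qquad G=L^TL,\qquad M=J^TJ+\lambda G .
\]
Thus $H$ is $\mu$ times the tangent kernel matrix, and $J^TJ\preceq G$ by Cauchy--Schwarz. Let $r=y-f(0)\ne0$ be the initial residual and let $\Delta=(\phi_k-f_k(0))_k$. If $\sqrt\mu\,\theta_s$ is the displacement of the weights after $s$ iterations and $r_s$ is the residual, then $\theta_0=0$ and
\begin{equation}\label{eq:dyn}
r_s=r-J\theta_s,\qquad \theta_{s+1}=\theta_s+J^Tr_s-\lambda G\theta_s+\lambda L^T\Delta .
\end{equation}

\begin{asp}\label{as:init}
The student starts at the teacher's selected units, so that $\Delta=0$.
\end{asp}
\begin{asp}\label{as:step}
The step size satisfies $\|M\|\le1/2$ and $\|G\|\le4$.
\end{asp}
The initialization and the condition on $M$ are those proposed in \cite{panahi}. For wide Gaussian ReLU networks the condition on $G$ follows from the one on $M$ (Section~\ref{sec:assumptions}).

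We compare with a student that starts at the \emph{same weights} and trains with $\lambda=0$. Define
\begin{align*}
\Tgd(\eps)&=\min\{T:\ \|(I-\eta H)^Tr\|\le\eps\|r\|\text{ for some }\eta>0\},\\
\Tsp(\eps)&=\min\{\deg P:\ P\text{ is a polynomial},\ P(0)=1,\ \|P(H)r\|\le\eps\|r\|\}.
\end{align*}
In $(I-\eta H)^T$ the superscript is a power. The first quantity is the iteration count of GD with the best constant step size. The second is the best count among methods that move in the span of past gradients of the label loss. These include arbitrary step size schedules, momentum and conjugate gradients.

Throughout, $c$, $C$ and the constants in $O(\cdot)$ are positive and absolute unless stated otherwise, and
\[
\ell=\ln(1/\eps),\qquad \tau=t/\ell,\qquad S(t,\eps)=\min\{t^2+\tau^3,\ \tau/\eps^2\}.
\]

\section{Main Results on the Speed-Up}
\subsection{How many iterations can the teacher save?}
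The first result holds for any activation, data and teacher weights.

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{as:init} and \ref{as:step} hold, with $\lambda\ge0$ and $0<\eps\le1/2$. If $\|r_t\|\le\eps\|r\|$, then
\[
\Tgd(2\eps)\le C\,S(t,\eps),\qquad \Tsp(2\eps)\le C\sqrt{S(t,\eps)} .
\]
The first bound is achieved without changing the step size.
\end{theorem}

\subsection{Is the limit attained?}
By a \emph{Gaussian ReLU student} we mean $\sigma(z)=\max\{z,0\}$, independent weights $w_k(0)\sim N(0,I)$, independent uniform signs $a_k$, hints $\phi_k=f_k(0)$, and $\mu=1$.

\begin{theorem}\label{thm:lower}
For every $0<\eps\le c$ and every integer $t\ge C\ln(1/\eps)$ there are a data set $(X,y)$ and $\lambda\in(0,1]$ with the following property. For all sufficiently large $m$, with probability at least $0.99$, the Gaussian ReLU student satisfies Assumption~\ref{as:step}, has $\|r_t\|\le\eps\|r\|$, and has
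\[
\Tgd(2\eps)\ge c\,S(t,\eps),\qquad \Tsp(2\eps)\ge c\sqrt{S(t,\eps)} .
\]
\end{theorem}

The restriction on $t$ is necessary up to the constant, since the assumptions imply $\|r_t\|\ge2^{-t}\|r\|$. Together the two theorems give the following worst-case orders.
\begin{center}
\begin{tabular}{lcc}
\toprule
Iterations with the teacher & GD alone & Best span method alone\\
\midrule
$C\ell\le t\le\ell^3$ & $t^2$ & $t$\\
$\ell^3\le t\le\ell/\eps$ & $(t/\ell)^3$ & $(t/\ell)^{3/2}$\\
$t\ge\ell/\eps$ & $t/(\ell\eps^2)$ & $\sqrt{t/\ell}\,/\eps$\\
\bottomrule
\end{tabular}
\end{center}
For instance, $\eps^{-1}\ln(1/\eps)$ iterations with the teacher can replace $\Theta(\eps^{-3})$ iterations of GD, or $\Theta(\eps^{-3/2})$ iterations of the best span method, and never more.

\subsection{Does the teacher help on average?}
\begin{theorem}\label{thm:avg}
Fix the inputs, the initial weights and $\lambda\ge0$, and let Assumptions \ref{as:init} and \ref{as:step} hold. If $r$ is random and $\E[rr^T]$ is a multiple of the identity, then for every $t$,
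\[
\E\|r_t\|^2\ \ge\ \E\|(I-H)^tr\|^2 .
\]
\end{theorem}
Any speed-up therefore depends on the direction of the residual, and cannot be deduced from the poles alone.

\subsection{What if the teacher leaves?}
We now let the weight $\lambda_s$ depend on the iteration.

\begin{theorem}\label{thm:schedule}
(a) Let $0\le\lambda_s\le\bar\lambda$ and $\|J^TJ+\lambda_sG\|\le1$ for all $s$, and let the hints be arbitrary. Put $t'=t(1+\bar\lambda\|\Delta\|^2/\|r\|^2)$. If $\|r_t\|\le\eps\|r\|$, then $\Tgd(2\eps)\le\lceil t'/\eps^2\rceil$ and $\Tsp(2\eps)\le\lceil\sqrt{t'}/\eps\rceil$.

(b) Let $\lambda_0=\lambda_1=1$ and $\lambda_s=0$ for $s\ge2$. For every $0<\eps\le c$ there is a data set on which, for all sufficiently large $m$ and with probability at least $0.99$, the Gaussian ReLU student satisfies Assumption~\ref{as:step} at every iteration and has $\|r_t\|\le\eps\|r\|$ at $t=\lceil C\ln(1/\eps)\rceil$, while
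\[
\Tgd(2\eps)\ge c/\eps^2,\qquad\Tsp(2\eps)\ge c/\eps .
\]
\end{theorem}
By (a), the separation in (b) is optimal up to a logarithmic factor.

\subsection{Further Remarks}
{\bf The nonlinear network:} The theorems are stated for the kernel dynamics \eqref{eq:dyn}. Lemma~\ref{lem:nonlinear} carries both separations over to the actual ReLU network trained on \eqref{eq:loss}, against all competitors whose step sizes and momentum coefficients stay bounded as $m\to\infty$.

{\bf No contradiction with oracle bounds:} The gradient of the penalty need not lie in the span of the gradients of the label loss. This is how the teacher can beat every span method, although the hints are just the student's own initial features.

{\bf Scope:} Our results concern training error. The examples are constructed data sets, with real labels and inputs of unequal norms. We do not optimize their size or the required width.

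\section{Analysis and Insights}
\subsection{Origin of the Exponent Three}
Take $\|r\|=1$. Reaching error $\eps$ forces $\lambda=O(\eps)$. It also forces $\theta_s$ to stay within distance $O(\sqrt\tau)$ of the origin and to settle on the time scale $\tau$. During this transient the penalty exerts a force $O(\eps\sqrt\tau)$, so it displaces the weights by $O(\eps\tau^{3/2})$. Afterwards its force is $O(\eps)$, which adds $O(\eps t)$. Plain GD makes up for a displacement $D$ in $(D/\eps)^2$ iterations. This gives $\tau^3+t^2$.

To attain the cubic term, the weights must make a long excursion in a strongly penalized direction and then return, since otherwise the penalty would spoil the final error. The displacement left by the excursion must also be exactly what is needed along a very small eigenvalue of $H$.

\subsection{A System with Four Parameters}\label{sec:core}
For small $h,\omega>0$, put $\alpha=16h$ and
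\[
\Gamma=\begin{pmatrix}
8h&8h&\frac14&0\\
\sqrt{2h(1-2\alpha)}&\sqrt{2h(1-2\alpha)}&0&\frac{\sin\pi\alpha}{\sqrt8}\\
\sqrt{2h}&0&0&0\\
0&\sqrt{2h\omega}&0&0
\end{pmatrix},\qquad
\Phi=\begin{pmatrix}
\sqrt\alpha&\sqrt{\frac12-\alpha}&0&0\\
0&0&\frac1{\sqrt2}&0\\
0&0&0&\frac1{\sqrt2}
\end{pmatrix}.
\]
The \emph{core system} is \eqref{eq:dyn} with $\Delta=0$, $J=\Phi\Gamma$ and $G=\Gamma^T\Gamma$. Multiplying out,
\begin{equation}\label{eq:core}
J=\sqrt h\begin{pmatrix}1&1&1&\varrho\\1&0&0&0\\0&\sqrt\omega&0&0\end{pmatrix},\quad \varrho=O(\sqrt h),\qquad G=\tfrac1{16}e_3e_3^T+O(h).
\end{equation}
If $r\approx Je_1$, plain GD raises coordinates 2 and 3 together and then brings both back to zero. The teacher damps coordinate 3 on the way, which leaves coordinate 2 displaced. The third row of $J$ rewards this displacement, but it is so weak that plain GD needs about $1/(h\omega)$ iterations to respond to it.

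Section~\ref{sec:realize} realizes this system in a Gaussian ReLU network. Coordinates 1 and 2 become a linear function shared by all neurons. Coordinate 3 is carried by the few neurons that separate two nearby inputs. These must move far to affect the output, so the teacher penalizes them strongly.

\section{Proofs}
\subsection{Comments on the Assumptions}\label{sec:assumptions}
Let $B=\binom{J}{\sqrt\lambda L}$, $u=\binom{r}{\sqrt\lambda\Delta}$, $u_s=u-B\theta_s$ and $A=BB^T$. Then \eqref{eq:dyn} becomes
\begin{equation}\label{eq:lift}
\theta_{s+1}=\theta_s+B^Tu_s,\qquad u_s=(I-A)^su,
\end{equation}
and $r_s$ is the first block of $u_s$. The matrices $A$ and $M=B^TB$ have the same nonzero eigenvalues.

1. Theorem 1 of \cite{panahi} allows $\|\phi_k-f_k(0)\|=O(1/m)$. By \eqref{eq:lift}, this changes every $r_s$ by at most $\sqrt\lambda\|\Delta\|$, which tends to zero with $m$ for fixed $\lambda$. Their Assumption 4 allows the larger offset $O(m^{-1/2})$. That case is covered by Theorem~\ref{thm:schedule}(a), and we do not claim the cubic bound for it.

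2. The nonzero eigenvalues of $M/\mu$ are the poles of \cite{panahi}, so $\|M\|\le1/2$ is their step size condition. For Gaussian ReLU units, $\E D_k=I/2$, so $\E\|X^TD_kz\|^2\ge\|X^Tz\|^2/4$ for every $z$. As $m\to\infty$ we get $\|G\|\le\mu\|X\|^2\le(4+o(1))\|H\|\le(4+o(1))\|M\|\le2+o(1)$ almost surely.

\subsection{Proof of Theorem \ref{thm:upper}}
Normalize $\|r\|=1$. The first lemma is standard in iterative regularization \cite{engl}.

\begin{lemma}\label{lem:catch}
Let $\|H\|\le1$ and $z=z'+J\theta$, where $\|z'\|\le\eps$ and $\|\theta\|\le D$. Then $\|P(H)z\|\le2\eps$ for $P(p)=(1-p)^{\lceil D^2/\eps^2\rceil}$, and also for some $P$ of degree $\lceil D/\eps\rceil$ with $P(0)=1$.
\end{lemma}
\begin{proof}
If $|P|\le1$ on $[0,1]$, then $\|P(H)z\|\le\eps+D\max_{p\in[0,1]}\sqrt p\,|P(p)|$. For $P(p)=(1-p)^q$ the maximum is at most $q^{-1/2}$. For the polynomial of degree $q$ defined by
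\[
P(\sin^2\varphi)=\frac{\sin((2q+1)\varphi)}{(2q+1)\sin\varphi}
\]
it is at most $1/(2q+1)$. Both polynomials satisfy $P(0)=1$ and $|P|\le1$ on $[0,1]$.
\end{proof}

Next we show that a small error at one iteration controls the whole trajectory before it.

\begin{lemma}\label{lem:traj}
Under the hypotheses of Theorem~\ref{thm:upper}, we have $\tau\ge1$, $\lambda\le4\eps$, $\|\lambda G\theta_t\|\le4\eps$, and
\[
\|\theta_t-\theta_s\|\le4\sqrt\tau\,e^{-s/(2\tau)}\qquad(0\le s\le t).
\]
\end{lemma}
\begin{proof}
Let $\nu$ be the spectral measure of $A$ at the unit vector $u=(r,0)$. It is a probability measure on $[0,1/2]$. Put
\[
E(s)=\int(1-p)^s\,d\nu(p)=\langle u,u_s\rangle=\langle r,r_s\rangle .
\]
Then $2^{-t}\le E(t)\le\|r_t\|\le\eps$, so $\tau\ge1$. Moreover
\[
\lambda\theta_t^TG\theta_t\le\|u_t\|^2=E(2t)\le\eps,\qquad \theta_t^TG\theta_t\ge\|J\theta_t\|^2\ge(1-\eps)^2\ge\tfrac14 .
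\]
Hence $\lambda\le4\eps$ and $\|\lambda G\theta_t\|^2\le\lambda\|G\|\cdot\lambda\theta_t^TG\theta_t\le16\eps^2$.

For $s\le t$, Jensen's inequality gives $E(s)\le E(t)^{s/t}\le e^{-s/\tau}$. By \eqref{eq:lift},
\[
\|\theta_{j+1}-\theta_j\|^2=\int p(1-p)^{2j}\,d\nu(p)\le E(j)-E(j+1).
\]
By Cauchy--Schwarz, a block of at most $\lceil\tau\rceil\le2\tau$ iterations starting at $j$ moves $\theta$ by at most $\sqrt{2\tau E(j)}$. Cutting $[s,t]$ into blocks of length $\lceil\tau\rceil$, the last possibly shorter, gives
\[
\|\theta_t-\theta_s\|\le\sqrt{2\tau}\,e^{-s/(2\tau)}\sum_{i\ge0}e^{-i/2}\le4\sqrt\tau\,e^{-s/(2\tau)}.\qedhere
\]
\end{proof}

We apply Lemma~\ref{lem:catch} twice. First, $r=r_t+J\theta_t$ with $\|\theta_t\|\le4\sqrt\tau$. This gives $\Tgd(2\eps)=O(\tau/\eps^2)$ and $\Tsp(2\eps)=O(\sqrt\tau/\eps)$.

Second, let $\theta^0_s$ be the iterates for $\lambda=0$. Subtracting the two recursions gives
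\[
\theta^0_t-\theta_t=\sum_{s<t}(I-J^TJ)^{t-1-s}\lambda G\theta_s .
\]
By Lemma~\ref{lem:traj}, $\|\lambda G\theta_s\|\le4\eps+64\eps\sqrt\tau\,e^{-s/(2\tau)}$. Since $\sum_{s\ge0}e^{-s/(2\tau)}\le3\tau$,
\[
\|\theta^0_t-\theta_t\|\le\eps\,(4t+192\,\tau^{3/2}).
\]
After $t$ plain iterations the residual is $(I-H)^tr=r_t+J(\theta_t-\theta^0_t)$. Applying Lemma~\ref{lem:catch} to this vector, and counting those $t$ iterations, gives $\Tgd(2\eps)=O(t^2+\tau^3)$ and $\Tsp(2\eps)=O(t+\tau^{3/2})$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:realize}
We first find a suitable residual for the core system. We then enlarge the system so that no span method is fast on it, and finally realize it by a network.

\medskip\noindent{\bf Step 1: the core system.}
By \eqref{eq:core}, as $(h,\omega)\to0$,
\[
J^TJ/h\to Q=gg^T+e_1e_1^T,\qquad g=(1,1,1,0)^T .
\]
The nonzero eigenvalues of $Q$ are $2\pm\sqrt2$, and its top unit eigenvector is $(\sqrt2,1,1,0)^T/2$. Its range is spanned by $e_1$ and $e_2+e_3$. Its kernel is spanned by $\psi_0=(e_2-e_3)/\sqrt2$ and $e_4$.

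From now on $p$ denotes the third largest eigenvalue of $J^TJ$. Let $\psi$ be a unit eigenvector for $p$, and let $\chi$ be a top unit eigenvector. Since $\det(JJ^T)=h^3\omega(1+\varrho^2)$, we have $p=(\frac12+o(1))h\omega$. The vector $\psi$ approaches $\ker Q$ and is orthogonal to the null vector $e_4-\varrho e_3$ of $J$. So $\psi\to\psi_0$ after a choice of sign, and $\gamma=\psi^TG\chi$ satisfies $|\gamma|\to1/(32\sqrt2)$.

Hence there is an absolute $\delta\le10^{-3}$ such that, for $h,\omega\le\delta$, the top two eigenvalues of $J^TJ$ lie in $[h/2,4h]$ and
\begin{equation}\label{eq:facts}
h\omega/3\le p\le h\omega,\qquad|\gamma|\ge1/50,\qquad\|G\|\le1/8 .
\end{equation}
In particular $\|M\|\le1/2$ for $\lambda\le1$. Let $v=J\psi/\sqrt p$, a unit eigenvector of $H$ for $p$.

All our residuals have the form $r=J\xi$. Then $\langle v,r\rangle=\sqrt p\,\langle\psi,\xi\rangle$. With $d_s=\xi-\theta_s$ and $Z=I-J^TJ$, we have $r_s=Jd_s$ and
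\begin{equation}\label{eq:err}
d_{s+1}=(I-M)d_s+\lambda G\xi=Zd_s+\lambda G\theta_s .
\end{equation}
Our goal is to arrange
\begin{equation}\label{eq:sep}
\|r_t\|\le\tfrac12\eps\|r\|\qquad\text{and}\qquad|\langle v,r\rangle|\ge8\eps\|r\|
\end{equation}
with $p\le C/S(t,\eps)$. The next lemma yields the terms $\tau^3$ and $\tau/\eps^2$.

\begin{lemma}\label{lem:cubic}
If $\delta$ is small enough and $h,\omega,\lambda/h\in(0,\delta]$, then there is $r\ne0$ such that
\[
\|r_s\|\le C(e^{-hs/2}+\lambda)\|r\|\ \text{ for all }s,\qquad|\langle v,r\rangle|\ge c\,\frac\lambda h\sqrt\omega\,\|r\| .
\]
\end{lemma}
\begin{proof}
All limits are taken as $(h,\omega,\lambda/h)\to0$, with no relation among the three. Then $M/h\to Q$. Let $F$ be the span of the top two eigenvectors of $M$. It tends to the range of $Q$, and $M\succeq hI/2$ on $F$. Let $\zeta_1,\zeta_2$ be the remaining orthonormal eigenvectors, with $\zeta_2$ belonging to the smallest eigenvalue.

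\emph{Choice of $r$.} The Rayleigh quotient of $M$ at $e_4-\varrho e_3$ is $O(\lambda h)$. Hence $\lambda\zeta_2^TG\zeta_2\le\zeta_2^TM\zeta_2=O(\lambda h)$, and \eqref{eq:core} gives $\langle\zeta_2,e_3\rangle\to0$. Since $F^\perp$ tends to $\ker Q$, it follows that $\langle\zeta_1,e_3\rangle^2\to1/2$.

As $\dim F=2$, there is a unit vector $\xi\in F$ with $\zeta_1^TG\xi=0$. By \eqref{eq:core}, this equation forces $\langle\xi,e_3\rangle=O(h)$. Consequently $\|G\xi\|=O(h)$, and $\xi\to e_1$ after a choice of sign. Take $r=J\xi$, so that $\|r\|^2=(2+o(1))h$.

\emph{The error with the teacher.} By \eqref{eq:err},
\[
r_s=J(I-M)^s\xi+\lambda J\bigl(I-(I-M)^s\bigr)M^{-1}G\xi .
\]
The first term has norm at most $2\sqrt h\,e^{-hs/2}$. By the choice of $\xi$ we can write $M^{-1}G\xi=z+\beta\zeta_2$ with $z\in F$. Here $\|z\|\le(2/h)\|G\xi\|=O(1)$, so $z$ contributes $O(\lambda\sqrt h)$ to the second term.

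For the other part, note that $\Gamma$ is invertible and $JG^{-1}J^T=\Phi\Phi^T=I/2$. Thus $JG^{-1}M=(\frac12+\lambda)J$, that is, $JM^{-1}G=J/(\frac12+\lambda)$. Therefore
\[
\|\beta J\zeta_2\|\le\|JM^{-1}G\xi\|+\|Jz\|=O(\sqrt h).
\]
The matrix $I-(I-M)^s$ multiplies $\zeta_2$ by a number in $[0,1]$. So this part also contributes $O(\lambda\sqrt h)$, and the first claim follows.

\emph{The slow component.} Let $\xi'\in F$ solve $(M-pI)\xi'=\xi$. Since $p/h\to0$, we have $h\xi'\to Q^+e_1=(1,-\frac12,-\frac12,0)^T$, where $Q^+$ is the pseudoinverse. Also $(M-pI)\psi=\lambda G\psi$ and $G\psi\to-e_3/(16\sqrt2)$. Hence
\[
\langle\psi,\xi\rangle=\lambda\langle G\psi,\xi'\rangle=\frac\lambda h\Bigl(\frac1{32\sqrt2}+o(1)\Bigr).
\]
Multiplying by $\sqrt p\ge\sqrt{h\omega/3}$ gives the second claim.
\end{proof}

We now fix $\delta$ for good. The next lemma yields the term $t^2$.

\begin{lemma}\label{lem:square}
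If $h=\delta$, $\omega\le\delta$, $t\ge1$ and $\lambda t^2\le1$, then there is $r\ne0$ such that
\[
\|r_t\|\le C(e^{-ht/2}+\lambda+\lambda\omega^{3/2}t^2)\|r\|,\qquad|\langle v,r\rangle|\ge c\lambda t\sqrt\omega\,\|r\| .
\]
\end{lemma}
\begin{proof}
Take $r=J\xi$ with $\xi=\chi-\lambda t\gamma\psi$. Then $\|r\|$ lies between two positive constants, and the second claim follows from \eqref{eq:facts}.

The first form of \eqref{eq:err} shows that $d_s$ and $\theta_s$ are $O(1)$ for $s\le t$. The second form gives
\[
d_s=Z^s\xi+\lambda\sum_{j<s}Z^{s-1-j}G\theta_j .
\]
So $\theta_s=\xi-d_s=\chi+O(e^{-hs/2}+\lambda t)$. Substituting this back and using $\lambda^2t^2\le\lambda$,
\[
d_t=Z^t\xi+\lambda\sum_{j<t}Z^jG\chi+O(\lambda).
\]
The components of $d_t$ along the top two eigenvectors of $J^TJ$ are $O(e^{-ht/2}+\lambda)$. Its component along $\psi$ is
\[
\lambda\gamma\sum_{j<t}\bigl[(1-p)^j-(1-p)^t\bigr]+O(\lambda)=O(\lambda pt^2+\lambda).
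\]
The matrix $J$ scales this component by $\sqrt p$ and annihilates the fourth one. This proves the first claim.
\end{proof}

Let $\eps$ be small and let $\tau$ exceed a large constant. In each case below we first choose a small constant $c_1$, then a large constant $C_1$, and finally the thresholds on $\eps$ and $\tau$.

Suppose $t\ge\ell^3$, so that $t^2\le\tau^3$. Apply Lemma~\ref{lem:cubic} with
\[
h=4/\tau,\qquad\lambda=c_1\min\{\eps,h\},\qquad\omega=C_1^2\max\{\eps,h\}^2 .
\]
Then $e^{-ht/2}=\eps^2$ and $\lambda\sqrt\omega/h=c_1C_1\eps$, so \eqref{eq:sep} holds. Also $1/p\ge c\min\{\tau^3,\tau/\eps^2\}\ge cS/2$.

Suppose $t<\ell^3$, so that $S\le2t^2$. Apply Lemma~\ref{lem:square} with $\lambda=c_1\eps$ and $\omega=C_1^2/t^2$. The thresholds ensure $\lambda t^2\le\eps\ell^6\le1$, $e^{-ht/2}\le\eps^2$ and $\omega^{3/2}t^2=C_1^3/t\le1$. Again \eqref{eq:sep} holds, and $1/p\ge ct^2\ge cS/2$.

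\medskip\noindent{\bf Step 2: excluding acceleration.}
Conjugate gradients would solve the core system in three iterations. We prevent this by adding a small residual at Chebyshev nodes, in the spirit of \cite{nemirovsky}. To \emph{pad} the system with $p_1,\dots,p_q\in(0,1/16]$ means to append the diagonal blocks $\mathrm{diag}(\sqrt{2p_j})$ to $\Gamma$ and $I_q/\sqrt2$ to $\Phi$. This adds $q$ decoupled scalar systems, with $H=p_j$ and $G=2p_j$.

\begin{lemma}\label{lem:pad}
Suppose that a core system with $h,\omega\le\delta$ and $\lambda\le1$ satisfies \eqref{eq:sep}. Then it has a padding and a residual for which
\begin{equation}\label{eq:goal}
\|r_t\|<\eps\|r\|,\qquad\Tgd(2\eps)>\frac1{320p},\qquad\Tsp(2\eps)>\frac1{100\sqrt p}.
\end{equation}
Moreover, \eqref{eq:goal} holds, with the same number $p$, for every system in which $\|r_t\|$ and finitely many moments $r^TH^jr$, $j\ge0$, are close enough to their values in this one.
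\end{lemma}
\begin{proof}
Scale the core residual to norm one. Let $q=\lfloor1/(100\sqrt p)\rfloor\ge1$ and
\[
p_j=p+(\tfrac1{16}-p)\sin^2\frac{j\pi}{2q}\qquad(0\le j\le q).
\]
Let $\Lambda_j$ be the value at $0$ of the $j$th Lagrange basis polynomial for these nodes. It has sign $(-1)^j$, and $\Lambda_0\ge1$. The Chebyshev polynomial of degree $q$, evaluated at $1-2(p_j-p)/(\frac1{16}-p)$, equals $(-1)^j$. Interpolating it at $0$ gives
\[
\sum_{j=0}^q|\Lambda_j|=\cosh\Bigl(2q\operatorname{arsinh}\sqrt{p/(\tfrac1{16}-p)}\Bigr)\le1.01 .
\]
Hence $\Sigma=\sum_{j\ge1}|\Lambda_j|\le0.01$.

Pad with $p_1,\dots,p_q$, and give coordinate $j$ the squared residual $\frac{\eps^2}8(|\Lambda_j|/\Sigma+\mathbf 1_{j=q})$. These sum to $\eps^2/4$, so $1\le\|r\|<3/2$. By \eqref{eq:lift}, the added residuals never exceed their initial magnitudes. Thus $\|r_t\|\le\eps/\sqrt2$.

Suppose $\deg P\le q$, $P(0)=1$ and $\|P(H)r\|\le3\eps$. Then $|P(p)|\le3/8$ and $\sum_{j\ge1}|\Lambda_j|P(p_j)^2\le72\Sigma$. By Cauchy--Schwarz,
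\[
1=\sum_{j=0}^q\Lambda_jP(p_j)\le1.01\cdot\tfrac38+\Sigma\sqrt{72}<1,
\]
a contradiction. This proves the bound on $\Tsp$.

Now let $P(H)=(I-\eta H)^k$ with $1\le k\le1/(320p)$ and $\eta\ge0$. If $\eta kp\le1/2$, the component along $v$ is still at least $4\eps$. Otherwise $\eta>160$, and the component at $p_q=1/16$ is at least $9\eps/\sqrt8>3\eps$. This proves the bound on $\Tgd$.

For the last statement, consider the quadratic form $\|P(H)r\|^2-4\eps^2\|r\|^2P(0)^2$, whose coefficients are linear in the moments. It is positive definite on polynomials of degree at most $q$. For $P(0)\ne0$ we have just shown this. For $P(0)=0$ it holds because $r$ has nonzero components at $q+1$ distinct eigenvalues. For each $k$ above, its value at $(I-\eta H)^k$ is a polynomial in $\eta$ that is positive on $[0,\infty)$ and has a positive coefficient of $\eta^{2k}$. These finitely many conditions are open.
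\end{proof}

\medskip\noindent{\bf Step 3: realization by a ReLU network.}
Let $\Gamma,\Phi$ now denote the padded matrices. Write $\bar J=\Phi\Gamma$, $\bar G=\Gamma^T\Gamma$ and $\bar r$ for the system of Lemma~\ref{lem:pad}.

The input space is the orthogonal sum of a \emph{shared space} $\R^{q+2}$, with basis $\hat e_i$, and $N$ planes. Define
\[
b=\sqrt{2h}\,(\hat e_1+\hat e_2),\quad b_1=\sqrt{2h}\,\hat e_1,\quad b_2=\sqrt{2h\omega}\,\hat e_2,\quad b_{j+2}=\sqrt{2p_j}\,\hat e_{j+2}\ \ (1\le j\le q),
\]
and $n_\pm=(\cos\pi\alpha,\pm\sin\pi\alpha)$. The inputs are the points $\pm b_i$ for $1\le i\le q+2$, and the points $x_{j,\pm}$ for $1\le j\le N$. The point $x_{j,\pm}$ has shared component $\pm b/\sqrt N$, component $n_\pm/4$ in plane $j$, and no others.

The padding block of $X$ has norm at most $1/2$. The remaining block has norm at most $8^{-1/2}+4\sqrt h\le1/2$. So Assumption~\ref{as:step} holds for $\mu=1$, all $\lambda\le1$ and all weights.

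For $w\sim N(0,I)$ let $D_w=\mathrm{diag}(\mathbf 1_{Xw>0})$. On square-integrable vector functions $\theta(w)$, define
\[
\mathcal J\theta=\E[D_wX\theta(w)],\qquad(\mathcal J^*z)(w)=X^TD_wz,\qquad(\mathcal G\theta)(w)=X^TD_wX\theta(w).
\]
These operators have norm at most one for every $N$.

\begin{lemma}\label{lem:real}
There are linear isometries $U,V$, depending on $N$, such that the norms of
\[
\mathcal JU-V\bar J,\qquad\mathcal J^*V-U\bar J^T,\qquad\mathcal GU-U\bar G
\]
tend to zero as $N\to\infty$ with the padded system fixed.
\end{lemma}
\begin{proof}
Constants in this proof may depend on the padded system. Let $w^{(j)}$ be the component of $w$ in plane $j$. Call $x_{j,\pm}$ \emph{active} if $\langle w^{(j)},n_\pm\rangle>0$, and call $\pm b_i$ active if $\langle w,\pm b_i\rangle>0$. Let $\tilde D_w$ be the resulting diagonal mask. Pair $j$ has only its $+$ point active with probability $\alpha$, and likewise for $-$. We call such a pair \emph{single}. It is \emph{double}, with both points active, with probability $\frac12-\alpha$. Different pairs are independent. We define three maps.
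\begin{itemize}
\item For $\xi\in\R^{q+4}$, the shared component of $(U\xi)(w)$ is $(\xi_1,\xi_2,\xi_5,\dots,\xi_{q+4})$. Its component in plane $j$ is $\pm\xi_3n_\pm/\sqrt{2\alpha N}$ if only $x_{j,\pm}$ is active, $(0,\xi_4)/\sqrt{(\frac12-\alpha)N}$ if the pair is double, and zero otherwise.
\item For $\rho=(\rho_0,\dots,\rho_{q+2})$, the vector $V\rho$ has entry $\pm\rho_0/\sqrt{2N}$ at $x_{j,\pm}$ and $\pm\rho_i/\sqrt2$ at $\pm b_i$.
\item For $z\in\R^{q+4}$, the vector $(Wz)(w)$ vanishes at inactive points. At an active $x_{j,\pm}$ it equals $\pm z_1/\sqrt{2\alpha N}$ if the pair is single and $\pm z_2/\sqrt{(1-2\alpha)N}$ if it is double. At an active $\pm b_i$ it equals $\pm z_{i+2}$.
\end{itemize}
Both $U$ and $V$ are isometries. Comparing entries gives the exact identities
\begin{equation}\label{eq:ids}
\tilde D_wXU=W\Gamma,\qquad\tilde D_wV=W\Phi^T,\qquad\E W=V\Phi .
\end{equation}
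Next, $X^TWz$ and $U\Gamma^Tz$ agree exactly in every plane. If $N_1$ pairs are single and $N_2$ are double, the shared component of $X^TWz$ is
\[
\sum_iz_{i+2}b_i+\Bigl(\frac{N_1}N\frac{z_1}{\sqrt{2\alpha}}+\frac{2N_2}N\frac{z_2}{\sqrt{1-2\alpha}}\Bigr)b .
\]
Its mean is the shared component of $U\Gamma^Tz$, and its variance is $O(\|z\|^2/N)$. So $X^TW-U\Gamma^T\to0$ in $L^2$. Together with \eqref{eq:ids}, this proves the lemma with $\tilde D_w$ in place of $D_w$.

The two masks agree at $\pm b_i$. At $x_{j,\pm}$ they differ with probability $o(1)$, uniformly in $j$, because the shared component tends to zero. For unit $\xi$ and $\rho$, the entries of $XU\xi$ and $V\rho$ at these $2N$ points are $O(N^{-1/2})$, uniformly in $w$. So exchanging the masks causes an $L^2$ error $o(1)$.
\end{proof}

Run \eqref{eq:dyn} with $\mathcal J,\mathcal G$ and initial residual $V\bar r$. By Lemma~\ref{lem:real} and induction on $s$, its iterates differ from $U\bar\theta_s$, and its residuals from $V\bar r_s$, by $o(1)$ as $N\to\infty$. Likewise each moment of $\mathcal J\mathcal J^*$ at $V\bar r$ tends to the corresponding moment of $\bar J\bar J^T$ at $\bar r$. Fix $N$ so large that these quantities lie in the open set provided by Lemma~\ref{lem:pad}.

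At width $m$, write block $k$ of the parameter as $a_k\theta(w_k(0))/\sqrt m$. Then \eqref{eq:dyn} is the same recursion, with the Gaussian law replaced by the empirical law of the $w_k(0)$. The matrix $H$ and the linear map $r\mapsto r_t$ are polynomials in the frequencies of the finitely many activation patterns. By the law of large numbers they converge to their Gaussian counterparts.

Finally take $y=KV\bar r$, so that $r/K=V\bar r-f(0)/K$. Since $\E\|f(0)\|^2=\|X\|_F^2/2$ for every $m$, a large fixed $K$ makes $f(0)/K$ as small as required with probability at least $0.995$. The statements \eqref{eq:goal} are invariant under scaling of $r$. So they hold for the network with probability at least $0.99$ for all large $m$. As $1/p\ge cS(t,\eps)$, the theorem follows. \qed

\subsection{Proof of Theorem \ref{thm:avg}}
By \eqref{eq:lift}, $r_t=Rr$, where $R$ is the upper left $n\times n$ block of $(I-A)^t$. The same block of $A$ is $H$. For a unit vector $z$, Jensen's inequality for the spectral measure of $A$ at $(z,0)$ gives $z^TRz\ge(1-z^THz)^t$.

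Let $\kappa_1\le\dots\le\kappa_n$ be the eigenvalues of $H$. On the span of the first $j$ eigenvectors we get $z^TRz\ge(1-\kappa_j)^t$. By the Courant--Fischer theorem, the $j$th largest eigenvalue of $R$ is at least $(1-\kappa_j)^t$. Hence $\operatorname{tr}R^2\ge\operatorname{tr}(I-H)^{2t}$, which is the claim. \qed

\subsection{Proof of Theorem \ref{thm:schedule}}
(a) Take $\|r\|=1$. At iteration $s$, form $B$ and $u$ with $\lambda=\lambda_s$, and put $z=u-B\theta_s$. Since $\|B\|\le1$,
\[
\|\theta_{s+1}\|^2-\|\theta_s\|^2\le2\langle B\theta_s,z\rangle+\|z\|^2=\|u\|^2-\|B\theta_s\|^2\le1+\bar\lambda\|\Delta\|^2 .
\]
So $\|\theta_t\|^2\le t'$. Apply Lemma~\ref{lem:catch} to $r=r_t+J\theta_t$.

(b) Use the core system with $h=\delta$ and $\omega=C_1^2\eps^2\le\delta$. Let $\kappa\in[h/2,4h]$ be the top eigenvalue of $J^TJ$. Take $r=J\xi$, where
\[
\xi=\chi+\beta\psi,\qquad\beta=-\frac{\kappa\gamma}{(1-p)^2+p\,\psi^TG\psi}.
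\]
By \eqref{eq:facts}, both $|\beta|$ and $\|r\|$ lie between positive constants that do not depend on $C_1$. From \eqref{eq:err}, $d_2=Z^2\xi+GJ^TJ\xi$, and the choice of $\beta$ gives $\langle\psi,d_2\rangle=0$. Afterwards $r_s=JZ^{s-2}d_2$, so $\|r_s\|\le Ce^{-hs/2}\|r\|$. On the other hand, $|\langle v,r\rangle|=|\beta|\sqrt p\ge cC_1\eps\|r\|$. For large $C_1$ we obtain \eqref{eq:sep} at $t=\lceil C\ell\rceil$, with $p=O(\eps^2)$.

Steps 2 and 3 apply to this schedule as well. Indeed, the padded residuals do not exceed their initial magnitudes during the first two iterations, by \eqref{eq:lift}, and they contract afterwards. The induction in Step 3 does not require $\lambda$ to be constant. \qed

\subsection{Passage to the Nonlinear Network}
\begin{lemma}\label{lem:nonlinear}
Fix the data and the number of iterations. Train a Gaussian ReLU student on \eqref{eq:loss} by a method whose steps are linear combinations of past gradients. Suppose that the coefficients and the weights $\lambda_s$ are bounded independently of $m$. Then its residuals differ from those of the same method on the linearized network by $o(1)$ in probability as $m\to\infty$, uniformly over the coefficients.
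\end{lemma}
\begin{proof}
Since $f(0)$ is bounded in probability, we may restrict to an event on which $\|r\|$ is bounded. Write $w_k(s)=w_k(0)+a_k\vartheta_k(s)/\sqrt m$ and $z_k(s)=a_k\sqrt m\,(f_k(s)-f_k(0))$. Then
\[
\|z_k(s)\|\le\|X\|\,\|\vartheta_k(s)\|,\qquad r_s=r-\frac1m\sum_kz_k(s).
\]
A unit gradient step changes $\vartheta_k$ by $X^TD_{w_k(s)}(r_s-\lambda_sz_k(s))$. By induction, all $\vartheta_k(s)$ are bounded independently of $k$, $m$ and the coefficients. The same holds for the linearized network.

Hence, for a constant $C'$ depending on the fixed quantities, a unit with $\min_i|x_i^Tw_k(0)|>C'/\sqrt m$ never changes its activation pattern. It follows the linearized update exactly, driven by the true residuals. The other units form a fraction $o(1)$ in probability, so they contribute $o(1)$ to $r_s$ in both networks. Induction on $s$ completes the proof.
\end{proof}

The inequalities in Lemma~\ref{lem:pad} hold with a margin and involve a number of iterations independent of $m$. They therefore survive this $o(1)$ error.

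\section{Conclusions}
We determined the largest saving in iterations that the knowledge transfer method of \cite{panahi} can give at a prescribed training error. With a fixed penalty, $t$ iterations with the teacher can be worth $\Theta(S(t,\eps))$ iterations of gradient descent, or $\Theta(\sqrt{S(t,\eps)})$ iterations of the best span method. Gaussian ReLU networks attain both bounds. The gain depends on the direction of the residual and is absent on isotropic average. It can become exponential when the penalty is switched off early.

\end{document}
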